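# Strategy-Proof Field Service Routing with an Arbitrarily Small Additive Service-Time Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A company outsources $N$ service tasks to $K$ contractors, each of whom is privately committed to other customers. Avraham, Raviv and Khmelnitsky proposed a sequence of combinatorial auctions for this problem. They proved that its total overtime exceeds that of a central planner by at most $\frac{K-1}{2}s_{max}$, where $s_{max}$ is the longest service time. Their bound assumes zero travel and truthful bids, although the mechanism is not strategy-proof.

We obtain a stronger guarantee with a different auction. We assume symmetric metric travel times, travel costs proportional to travel times, and no cap on overtime. For every fixed $\varepsilon>0$, the auction is deterministic and strategy-proof, requests polynomially many bids, and is resolved in polynomial time once the bids are received. Without travel, its excess overtime is at most $\varepsilon Ks_{max}$. With travel, the excess cost has an additional term. It is proportional to $\varepsilon^{-5}$ times the duration of one path through the company's tasks plus one trip per contractor. If that path is a shortest one, a second bound holds that does not depend on $N$.

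We also show that the sequential auctions, with bounded clusters and arbitrary tie-breaking, have neither guarantee.

## 1. Introduction

A company that hires contractors for its field service knows where its own customers are, but not what else the contractors have to do that day. Those other commitments determine how much regular time each contractor has left and which customers are cheap for it to reach. An auction can elicit this information. However, a complete combinatorial auction needs exponentially many bids, so it is natural to ask how much is lost with a smaller one.

Avraham et al. (2017) introduce this setting as the Decentralized Field Service Routing Problem (DFSRP). Their sealed-bid partial combinatorial auction (SBPCA) divides the tasks into clusters of at most $n_{max}$ tasks. The clusters are sold one after another by the Vickrey-Clarke-Groves (VCG) mechanism. Their Proposition 1 states that, with zero travel times and costs and truthful bids,

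$$E^{SBA}-E^*\le \frac{K-1}{2}\,s_{max}. \tag{1}$$

Here $E^{SBA}$ and $E^*$ are the total overtime under the auction and under a central planner. The authors note that the sequence of auctions is not strategy-proof. In this paper, we replace the coefficient in (1) by $\varepsilon K$, allow travel, and make truthful bidding a dominant strategy. We first discuss the closest earlier work.

Without travel, the planner's problem is extensible bin packing with unequal bins. Dell'Olmo and Speranza (1999) analyze greedy rules for it, and Ye and Zhang (2009) give tight bounds for list scheduling. Levin (2019) gives an efficient approximation scheme. For equal bins, Palma Foster et al. (2026) determine the ratio of the longest processing time rule under the related early work objective. The errors in these results are measured against the total capacity or the total work, either of which may be much larger than $Ks_{max}$.

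Buchem et al. (2021) develop additive approximation schemes for load balancing. They meet each machine's target within $\varepsilon s_{max}$ when the number of distinct target intervals is constant. Jansen et al. (2026) give efficient schemes of this type. These algorithms control the error on every machine, whereas we control the total error. On the other hand, they are centralized, take the targets as known, and involve no routing.

Christodoulou and Kovács (2013) and Epstein et al. (2016) give deterministic truthful approximation schemes for related machines. Their guarantees are multiplicative, and the private information of an agent is a single speed. In the DFSRP, a contractor privately holds a whole set of locations and durations.

Nisan and Ronen (2007) show that VCG payments remain truthful when a mechanism optimizes exactly over a range of allocations fixed in advance. Dobzinski and Nisan (2010) use this principle for multi-unit auctions, and Bärtschi et al. (2017) use it for delivery by mobile agents. Rothkopf et al. (1998) show that auctions over intervals of an ordered set can be resolved by dynamic programming. In routing, the corresponding idea is to split one long tour (Beasley, 1983; Haimovich and Rinnooy Kan, 1985). Lagoudakis et al. (2005) prove constant-factor bounds on total travel for sequential auctions among cooperative robots.

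Our mechanism combines a fixed range with tour splitting. The difficulty is that a single range, chosen without knowing the contractors' workloads, must contain a close approximation of every achievable vector of loads. It must also permit exact optimization. The contributions of this study, under the assumptions of Section 2.1, are the following.

1. We construct such a range. It yields a deterministic strategy-proof auction with $N^{O(\varepsilon^{-5})}$ bids per contractor. The auction loses at most the premium for $\varepsilon Ks_{max}$ units of overtime, plus an explicit term that vanishes without travel (Proposition 1). We know of no earlier strategy-proof mechanism with polynomial winner determination that has this guarantee, even without travel.
2. We prove a second bound, for which $N(N+1)/2$ bids per contractor suffice (Proposition 2). If the company orders its tasks along a shortest path, this bound depends only on the cost rates, $K$, $s_{max}$, the longest trip and the contractors' pre-committed travel.
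3. We show that a change of mechanism is needed (Proposition 3). We also show that no fixed menu of subexponentially many bundles can dispense with the route-length terms in these bounds (Proposition 4).

Section 2 defines the problem. Section 3 presents the mechanism and proves its guarantees. Section 4 gives the lower bounds, and Section 5 concludes.

## 2. Problem Definition

This section fixes the model and the measure by which allocations are compared.

### 2.1 Problem setting

The company owns a set $I^C$ of $N\ge2$ tasks with service times $s_j>0$. We write $s(S)=\sum_{j\in S}s_j$ and $s_{max}=\max_{j\in I^C}s_j$. There are $K\ge2$ contractors. Contractor $k$ has one team, a depot, and a private set $I_k$ of pre-committed tasks.

The travel times $t_{ij}\ge0$ are symmetric and satisfy the triangle inequality. The travel costs are $c_{ij}=\gamma t_{ij}$, with $\gamma\ge0$. Each unit of working time costs $f_1\ge0$, and each unit beyond the regular day $L$ costs a further $f_2>0$. Overtime is not capped. The general model of Avraham et al. (2017) includes a cap, but it plays no part in their statement or proof of (1).

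For a bundle $S\subseteq I^C$, let $\tau_k(S)$ be the duration of a shortest closed tour through the depot of $k$ and the locations of $I_k\cup S$. By the triangle inequality, $\tau_k(S)\ge\tau_k(\emptyset)$. With $x^+=\max\{x,0\}$, the working time and the cost of contractor $k$ are

$$T_k(S)=\tau_k(S)+s(I_k)+s(S),$$

$$C_k(S)=\gamma\tau_k(S)+f_1T_k(S)+f_2\,(T_k(S)-L)^+.$$

The profit of a contractor who serves $S$ is its payment minus $C_k(S)-C_k(\emptyset)$.

### 2.2 Performance measure

An *allocation* is a partition $(S_1,\dots,S_K)$ of $I^C$, in which empty sets are allowed. Its cost is $Z=\sum_kC_k(S_k)$. We fix an optimal allocation $(S_1^*,\dots,S_K^*)$, of cost $Z^*$, and measure a mechanism by the gap $Z-Z^*$. Without travel, this gap is $f_2$ times the excess overtime.

The bounds use the following quantities.

- $F=\gamma+f_1+f_2$ is the cost of a unit of travel in overtime.
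- $\Delta$ is the longest travel time from a company task to another company task or to a depot.
- $D_0=\sum_k\tau_k(\emptyset)$ is the total pre-committed travel time.

The gap can be bounded by comparing working times.

**Property 1.** *Suppose that an allocation satisfies $T_k(S_k)\le T_k(S_k^*)+e_k+u_k$ for all $k$, where $\sum_ke_k=0$ and $u_k\ge0$. Then*

$$Z-Z^*\le\frac{f_2}{2}\sum_k|e_k|+F\sum_ku_k .$$

**Proof.** Write

$$C_k(S)=(\gamma+f_1)T_k(S)-\gamma\big(s(I_k)+s(S)\big)+f_2(T_k(S)-L)^+,$$

and pass from the optimal allocation to the given one. The sum of the first terms increases by at most $(\gamma+f_1)\sum_ku_k$. The sum of the second terms does not change. The third term of contractor $k$ increases by at most $f_2(e_k^++u_k)$. Finally, $\sum_ke_k^+=\frac12\sum_k|e_k|$. ■

## 3. The Solution Mechanism

### 3.1 The track auction

The mechanism has an integer parameter $d\ge1$ and consists of four steps.

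**Step 1 - Ordering the tasks**

The company arranges its tasks in two ways. The *size list* sorts them by nonincreasing service time, with ties broken by index. The *master path* is any path that visits each of them once. Its travel time is denoted by $H$, and the least possible travel time of such a path by $H^*$. Neither order uses information about the contractors.

**Step 2 - Announcing the menu**

A *layout* cuts the size list into at most $d$ segments of consecutive tasks. The tasks of a segment, read in the order of the master path, form a *track*. A *run* is a possibly empty set of consecutive tasks of a track.

An allocation is *$d$-ordered* if, for some layout, the index of the serving contractor is nondecreasing along every track. Each contractor then receives one run from each track. The menu consists of all such unions of runs, over all layouts.

**Step 3 - Computing the bids**

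Contractor $k$ submits a sealed bid $p_k(S)$ for each nonempty bundle on the menu, and we set $p_k(\emptyset)=0$. The truthful bid is $C_k(S)-C_k(\emptyset)$. As in the SBPCA, computing it amounts to solving a traveling salesman problem.

**Step 4 - Determining winners and payments**

The company selects a $d$-ordered allocation $(S_1,\dots,S_K)$ with the least total bid $V$. Let $V_{-k}$ be the least total bid of a $d$-ordered allocation that gives nothing to $k$. Such an allocation exists because $K\ge2$. Contractor $k$ is paid $p_k(S_k)+V_{-k}-V$.

We denote by $Z^d$ the cost of the selected allocation under truthful bids.

**Illustrative example**

Let $K=2$, $L=6$ and $f_1=f_2=1$, with no travel and no pre-committed tasks. The master path is A, B, C, D, E, and the service times are $3,2,2,3,2$. For $d=1$, the best cut gives loads 5 and 7, so there is one unit of overtime. For $d=2$, one layout has the tracks (A, D) and (B, C, E). Giving one track to each contractor removes the overtime. Then $V=12$ and $V_{-k}=18$, and each contractor is paid 12.

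The next property is an application of the principle of Nisan and Ronen (2007).

**Property 2.** *Truthful bidding is a dominant strategy and gives a nonnegative profit. The menu has at most $(N+1)^{3d}$ bundles, and for $d=1$ it has $N(N+1)/2$ nonempty bundles. Given the bids, the allocation and the payments are found in $K^2N^{O(d)}$ operations.*

**Proof.** The profit of contractor $k$ equals

$$V_{-k}-\Big(C_k(S_k)-C_k(\emptyset)+\sum_{k'\ne k}p_{k'}(S_{k'})\Big).$$

Neither $V_{-k}$ nor the set of $d$-ordered allocations depends on the bids of $k$. If $k$ bids truthfully, the company minimizes the expression in parentheses over this set. The profit is then as large as possible, and it equals $V_{-k}-V\ge0$.

There are at most $N^{d-1}$ layouts, and a track has at most $(N+1)^2$ runs. This bounds the menu. For $d=1$, the nonempty bundles are the intervals of the master path.

Fix a layout. Let the vector $v$ record how many initial tasks of each track have been allocated. For $v'\le v$, let $S(v',v)$ contain positions $v'_i+1,\dots,v_i$ of each track $i$. The least total bid for serving the prefixes $v$ by the first $k$ contractors satisfies

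$$A_k(v)=\min_{v'\le v}\big\{A_{k-1}(v')+p_k(S(v',v))\big\},$$

with $A_0(0)=0$ and $A_0(v)=\infty$ otherwise. We solve this recursion for every layout, once with all contractors and once with each contractor omitted. ■

### 3.2 An approximation scheme

We show that the service loads of any allocation can be closely reproduced by a $d$-ordered allocation, where $d$ depends only on the desired accuracy. Rounding the service times would not achieve this, since the errors would accumulate over the tasks of a contractor. In Properties 3–5, time is scaled so that $s_{max}=1$.

A *fractional allocation* of a set $J\subseteq I^C$ is a matrix $x\ge0$ with $\sum_kx_{kj}=1$ for every $j\in J$. The *count* of contractor $k$ is $\sum_jx_{kj}$, and its *load* is $\ell_k(x)=\sum_js_jx_{kj}$. We call $x$ *ordered* on a track if, whenever $i$ precedes $j$ on the track, $x_{ki}>0$ and $x_{k'j}>0$ imply $k\le k'$.

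We work with fractional allocations whose counts are integers within each class of similar tasks. This is the slot relaxation of Buchem et al. (2021), who also use pairwise exchanges to give its solutions a convenient form. The form needed here is that every load is close to the contractor's count times one common reference duration.

**Property 3.** *Consider an allocation of a nonempty set $J$, with loads $\ell_1,\dots,\ell_K$. There are a fractional allocation of $J$ with the same loads and integer counts $n_k$, and a number $\sigma\in(0,1]$, such that*

$$|\ell_k-\sigma n_k|\le1\quad\text{for all }k. \tag{2}$$

**Proof.** A contractor with $\ell_k=0$ has $n_k=0$ and can be ignored. Among the fractional allocations with the given loads and integer counts, choose one that minimizes $\sum_kn_k^2/\ell_k$. The given allocation is a candidate, and there are finitely many count vectors, so the minimum is attained.

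Suppose that two contractors satisfy

$$\frac{n_k-1}{\ell_k}\ge\frac{n_{k'}+1}{\ell_{k'}}. \tag{3}$$

Pool their shares of each task, and divide the pool between them in the ratio $\ell_k:\ell_{k'}$. Both loads are preserved. By (3), the count of $k$ becomes

$$\ell_k\,\frac{(n_k-1)+(n_{k'}+1)}{\ell_k+\ell_{k'}}\le n_k-1.$$

Hence some convex combination of the old and new allocations has counts exactly $n_k-1$ and $n_{k'}+1$. For that combination, the minimized sum changes by

$$2\Big(\frac{n_{k'}+1}{\ell_{k'}}-\frac{n_k-1}{\ell_k}\Big)-\frac1{\ell_k}-\frac1{\ell_{k'}}<0,$$

which is a contradiction.

Thus (3) fails for every pair. Define $\sigma$ by $1/\sigma=\min_k(n_k+1)/\ell_k$. Then $\sigma(n_k-1)\le\ell_k\le\sigma(n_k+1)$ for all $k$. Also $\sigma\le1$, because $\ell_k\le n_k$. This proves (2). ■

By (2), the contractors need only a small net deviation from the reference duration, however many tasks they serve. We supply it from the two ends of the size list, using the group-and-shift idea of Fernandez de la Vega and Lueker (1981) and Karmarkar and Karp (1982). The remaining tasks are then handed out so that their deviations cancel.

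**Property 4.** *Let $J$ be a nonempty segment of the size list, let an allocation of $J$ have loads $\ell_k$, and let $r\ge1$ be an integer. Then $J$ can be cut into at most $4r$ segments so that some fractional allocation $z$ of $J$ has integer counts, is ordered on each resulting track, and satisfies*

$$\sum_k|\ell_k(z)-\ell_k|\le\frac{2K}{r}.$$

**Proof.** Take the fractional allocation $x$, the counts $n_k$ and the number $\sigma$ of Property 3. Put

$$\delta_j=s_j-\sigma,\qquad \phi_k=\ell_k-\sigma n_k=\sum_j\delta_jx_{kj}.$$

A *piece* is a fraction $\alpha$ of a task $j$. It has count $\alpha$ and *deviation* $\alpha\delta_j$. We construct $z$ with the same counts $n_k$. The load error of contractor $k$ is then the difference between the deviation it receives and $\phi_k$.

Let $J^+$ and $J^-$ contain the tasks with $\delta_j>0$ and $\delta_j<0$, respectively. Define

$$M^\pm=\sum_{j\in J^\pm}|\delta_j|,\qquad \Phi^\pm=\sum_k(\pm\phi_k)^+,\qquad \mu^\pm=\frac{\Phi^\pm}{r}.$$

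We have $\Phi^\pm\le M^\pm$, and $\Phi^\pm\le K$ by (2). Moreover,

$$M^+-M^-=\Phi^+-\Phi^-. \tag{4}$$

*The ends of the list.* Suppose that $\Phi^+>0$. Lay the tasks of $J^+$ on the interval $[0,M^+)$ in the order of the size list, giving task $j$ a subinterval of length $\delta_j$. Let $g=1/\delta_j$ on that subinterval. The function $g$ is nondecreasing. A finite union of intervals $U$ represents pieces with total deviation $|U|$ and total count $\int_Ug$.

If $\phi_k>0$, the pieces of $J^+$ that $x$ gives to $k$ have total deviation at least $\phi_k$. We can therefore choose disjoint finite unions of intervals $U_k$ such that

$$|U_k|=\phi_k^+,\qquad \int_{U_k}g\le n_k. \tag{5}$$

Slide these intervals to the left until there are no gaps. Since $g$ is nondecreasing, (5) still holds. The sets $U_k$ now partition $[0,\Phi^+)$.

Define the blocks $B_i=[(i-1)\mu^+,i\mu^+)$ for $i=1,\dots,r$. For each $i\le r-1$, list the pieces of $B_i$ in the order of the master path. Hand them out in this order to contractors $1,\dots,K$, splitting pieces when necessary, so that contractor $k$ receives deviation $|U_k\cap B_{i+1}|$. These amounts sum to $\mu^+$, so $B_i$ is used up exactly. The count that $k$ receives from $B_i$ is at most

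$$|U_k\cap B_{i+1}|\,\sup_{B_i}g\le\int_{U_k\cap B_{i+1}}g .$$

Consequently, a contractor with $\phi_k>0$ receives a total count of at most $n_k$ and a total deviation of $\phi_k-|U_k\cap B_1|$. The shortfalls in deviation sum to $\mu^+$. If $\Phi^+=0$, no blocks are formed and nothing is handed out.

Apply the same construction to $J^-$, using the lengths $|\delta_j|$, the reversed size list, and the contractors with $\phi_k<0$. No contractor receives pieces in both constructions. At this point no count exceeds $n_k$, and the absolute differences between the received deviations and the targets $\phi_k$ sum to $\mu^++\mu^-$.

*The middle of the list.* Let $R^+$ consist of the unallocated pieces of $J^+$. Let $R^-$ consist of the unallocated pieces of $J^-$ and the tasks with $\delta_j=0$. By (4), their combined deviation is

$$M^+-M^--(\Phi^+-\mu^+)+(\Phi^--\mu^-)=\mu^+-\mu^-.$$

Let $m_k\ge0$ be the count that contractor $k$ still lacks. Since $\sum_kn_k=|J|$, the combined count of $R^+$ and $R^-$ is $\sum_km_k$.

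Arrange each of $R^+$ and $R^-$ as a queue in the order of the master path. Consume the two queues continuously, at a combined rate of one unit of count per unit of time. Suppose that both are nonempty, and that their first pieces belong to tasks with deviations $\delta>0\ge\delta'$. We then use the respective rates

$$\frac{-\delta'}{\delta-\delta'}\qquad\text{and}\qquad\frac{\delta}{\delta-\delta'}$$

until one of the two pieces is used up. With these rates, deviation is consumed at rate zero. Once one queue is empty, the other is consumed at rate one. During this last stage, the rate of deviation does not change sign, and its integral is $\mu^+-\mu^-$.

Divide the time axis into consecutive intervals of lengths $m_1,\dots,m_K$. Give contractor $k$ everything consumed during the $k$-th interval. This completes $z$ and brings every count to $n_k$. The absolute values of the deviations added to the contractors sum to $|\mu^+-\mu^-|$. Therefore

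$$\sum_k|\ell_k(z)-\ell_k|\le\mu^++\mu^-+|\mu^+-\mu^-|=2\max\{\mu^+,\mu^-\}\le\frac{2K}{r}.$$

*The tracks.* The pieces were handed out in at most $2r$ families: up to $r-1$ blocks at each end, $R^+$ and $R^-$. These families follow one another along the size list. A task is shared between families only if one of the points $i\mu^\pm$, $1\le i\le r-1$, lies in the interior of its subinterval. Hence at most $2(r-1)$ tasks are shared.

Make each shared task a segment by itself. For each family, make one segment of the tasks that lie wholly in it. This gives at most $4r$ segments. A track with one task imposes no ordering condition. Every other track was handed out in the order of the master path to the contractors in increasing order, so $z$ is ordered on it. ■

To obtain whole tasks, we use the slot rounding of Shmoys and Tardos (1993).

**Property 5.** *Suppose that the service times in $J$ lie in an interval of length $\omega$, and let $z$ be a fractional allocation of $J$ with integer counts. There is a random allocation $(S_1,\dots,S_K)$ of $J$ in which $j\in S_k$ only if $z_{kj}>0$, and*

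$$\mathbb E\,s(S_k)=\ell_k(z),\qquad \operatorname{Var}s(S_k)\le\frac{\omega^2}{4}\quad\text{for all }k.$$

**Proof.** Sort the pieces of each contractor by the service times of their tasks, in nonincreasing order. Cut this sequence into slots of count one. There are $|J|$ slots in total, and the matrix of the amounts of the tasks in the slots is doubly stochastic. By the Birkhoff–von Neumann theorem, it is a convex combination of permutation matrices. Draw one of them with the corresponding probability, and give each task to the owner of its slot. This proves the claims on the support and the expectation.

Let $a_i$ and $b_i$ be the largest and smallest service times present in slot $i$ of contractor $k$. Since $b_i\ge a_{i+1}$, we have $\sum_i(a_i-b_i)\le\omega$. Thus $s(S_k)$ always lies in the interval $[\sum_ib_i,\sum_ia_i]$, whose length is at most $\omega$. Its variance is therefore at most $\omega^2/4$. ■

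We can now prove the main result.

**Proposition 1.** *Let $h\ge1$ be an integer and $d=16h^5$. In the setting of Section 2.1, for every master path,*

$$Z^d-Z^*\le f_2\,\frac{K}{2h}\,s_{max}+F\big(dH+(d+1)K\Delta\big). \tag{6}$$

*In particular, without travel, the total overtime of the track auction exceeds the optimum by at most $\frac{K}{2h}s_{max}$.*

**Proof.** We first construct a $d$-ordered allocation that satisfies

$$\sum_k|s(S_k)-s(S_k^*)|\le\frac Kh\,s_{max}. \tag{7}$$

For this construction, scale time so that $s_{max}=1$, and put $q=h^2$ and $r=4h^3$. Divide $I^C$ into the classes

$$J_c=\Big\{j:\frac{c-1}{q}<s_j\le\frac cq\Big\},\qquad c=1,\dots,q.$$

Each class is a segment of the size list. Apply Property 4 to the restriction of the optimal allocation to each nonempty class. Together, the results give a layout with at most $4rq=d$ tracks and a fractional allocation $z$ that is ordered on all of them. It satisfies

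$$\sum_k|\ell_k(z)-s(S_k^*)|\le\frac{2Kq}{r}=\frac{K}{2h}.$$

Next, apply Property 5 independently in each class, with $\omega=1/q$. Every outcome uses only the support of $z$, so every outcome is $d$-ordered. The load of contractor $k$ has mean $\ell_k(z)$ and variance at most $q/(4q^2)=1/(4h^2)$. Hence

$$\mathbb E\sum_k|s(S_k)-\ell_k(z)|\le\frac{K}{2h},$$

and some outcome satisfies (7).

It remains to route this allocation. Contractor $k$ can perform its pre-committed tour and then make one excursion from its depot. The excursion visits the contractor's runs one after another, each in the order of its track, and returns to the depot. Let $u_k$ be its travel time. By shortcutting,

$$\tau_k(S_k)\le\tau_k(\emptyset)+u_k\le\tau_k(S_k^*)+u_k.$$

Each track is a subsequence of the master path. The travel within its runs, summed over all contractors, is therefore at most $H$. Each excursion has at most $d+1$ further legs, and each of them takes at most $\Delta$. Thus $\sum_ku_k\le dH+(d+1)K\Delta$.

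Apply Property 1 with $e_k=s(S_k)-s(S_k^*)$. By (7), the gap of the constructed allocation is at most the right-hand side of (6). Under truthful bids, the auction selects a $d$-ordered allocation of least cost, which completes the proof. ■

For $0<\varepsilon\le1$, the choice $h=\lceil1/(2\varepsilon)\rceil$ makes the first term of (6) at most $\varepsilon f_2Ks_{max}$. Already for $h=3$, the bound without travel is strictly below (1) for every $K\ge2$. Randomization serves only to prove that a good allocation exists. The auction itself is deterministic.

### 3.3 A bound independent of the number of tasks

The travel term in (6) grows with the length of the master path. A single track avoids this, at the price of a fixed coefficient of $s_{max}$. Let

$$\kappa_K=\frac{\lfloor K^2/4\rfloor}{K}\le\frac K4 .$$

A loss of this size is familiar from the analysis of list scheduling (Ye and Zhang, 2009). Here it must be attained with consecutive runs in a prescribed order of the contractors.

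The proof averages over a common offset of the cuts, as in Haimovich and Rinnooy Kan (1985). Bárány and Grinberg (2015) study a related question about the largest difference between block sums.

**Property 6.** *Let $w_1,\dots,w_N\in(0,W]$, and let $\ell_1,\dots,\ell_K\ge0$ have the same sum as the $w_j$. The sequence can be cut into consecutive, possibly empty, runs $S_1,\dots,S_K$ such that*

$$\frac12\sum_k|w(S_k)-\ell_k|\le\kappa_KW .$$

**Proof.** Scale so that $W=1$. Let $G$ be the function on $[0,N]$ that equals $w_1+\dots+w_j$ at each integer $j$ and is linear in between. Define $0=y_0\le\dots\le y_K=N$ by $G(y_k)=\ell_1+\dots+\ell_k$. Draw $Y$ uniformly from $[0,1)$, and let $S_k$ consist of the positions $\lfloor y_{k-1}+Y\rfloor+1,\dots,\lfloor y_k+Y\rfloor$.

Put $\xi(\theta)=\lfloor\theta+Y\rfloor-\theta$. Then

$$G(\lfloor y_k+Y\rfloor)-G(y_k)=\alpha_k\xi(y_k),$$

where $\alpha_k\in[0,1]$ is the slope of $G$ at $y_k$. We take $\alpha_k=0$ when $y_k$ is an integer. Hence

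$$\mathbb E\sum_k|w(S_k)-\ell_k|=\mathbb E\sum_{k=1}^K\big|\alpha_k\xi(y_k)-\alpha_{k-1}\xi(y_{k-1})\big|. \tag{8}$$

For fixed $y_0,\dots,y_K$, the right-hand side is a convex function of $\alpha\in[0,1]^{K+1}$. It therefore suffices to bound it when every $\alpha_k$ is 0 or 1. In that case $\alpha_k\xi(y_k)=\xi(\theta_k)$, where $\theta_k=\alpha_ky_k$.

Let $\beta_k\in[0,1)$ be the fractional part of $\theta_k-\theta_{k-1}$. The difference $\xi(\theta_k)-\xi(\theta_{k-1})$ equals $1-\beta_k$ with probability $\beta_k$, and $-\beta_k$ otherwise. Since $\theta_0$ and $\theta_K$ are integers, so is $m=\sum_k\beta_k$. By concavity, the right-hand side of (8) is then

$$2\sum_k\beta_k(1-\beta_k)\le\frac{2m(K-m)}{K}\le2\kappa_K .$$

Some value of $Y$ therefore gives the required cuts. ■

**Proposition 2.** *In the setting of Section 2.1, for every $d\ge1$ and every master path,*

$$Z^d-Z^*\le f_2\,\kappa_K\,(s_{max}+\Delta)+F\big(D_0+3K\Delta+H-H^*\big). \tag{9}$$

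**Proof.** Number the tasks along the master path. Put $w_j=s_j+t_{j,j+1}$ for $j<N$, and $w_N=s_N$. Then $w_j\le s_{max}+\Delta$ and $\sum_jw_j=s(I^C)+H$.

Shortcut each optimal route to a path through its company tasks, and join the nonempty paths. This shows that

$$H^*\le\sum_k\tau_k(S_k^*)+(K-1)\Delta.$$

Let $\eta=(H-H^*)/K$. It follows that we can choose numbers $\lambda_k$ with

$$0\le\lambda_k\le\tau_k(S_k^*)+\Delta+\eta,\qquad\sum_k\lambda_k=H.$$

Apply Property 6 with $\ell_k=s(S_k^*)+\lambda_k$, and put $e_k=w(S_k)-\ell_k$. The resulting allocation is $d$-ordered for every $d\ge1$, and $\sum_ke_k=0$.

Contractor $k$ can serve its run by one excursion from its depot. Therefore

$$T_k(S_k)\le s(I_k)+\tau_k(\emptyset)+w(S_k)+2\Delta\le T_k(S_k^*)+e_k+\tau_k(\emptyset)+3\Delta+\eta.$$

Property 1, with $u_k=\tau_k(\emptyset)+3\Delta+\eta$, bounds the gap of this allocation by the right-hand side of (9). The auction does at least as well. ■

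If the company solves one routing problem to obtain a shortest master path, the term $H-H^*$ vanishes. The bound then depends neither on $N$ nor on $L$. Without travel, it gives an excess overtime of at most $\kappa_Ks_{max}$ with only $N(N+1)/2$ bids per contractor. This equals (1) for $K=2$ and is strictly smaller for $K\ge3$. For $d=16h^5$, the bounds (6) and (9) hold simultaneously.

## 4. Worst-Case Instances

This section examines the SBPCA first, and then the route-length terms in (6) and (9).

### 4.1 The sequential auctions

Under truthful bids, the SBPCA allocates each cluster at the least added cost, given the allocation of the earlier clusters. Let $Z^{SBA}$ be its final cost. Both parts of the next proposition hold for every division into clusters of at most $n_{max}$ tasks and every order of the clusters.

**Proposition 3.**

*(a) For every even $K$, there is an instance without travel on which, for some resolution of ties,*

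$$Z^{SBA}-Z^*\ge f_2\,\frac{K-2n_{max}}{8}\,s_{max}.$$

*(b) Suppose that $s>0$ and $f_2n_{max}s<2(\gamma+f_1)\Delta$. For every even $N$, there is an instance with this $\Delta$ and with $K=2$, $s_{max}=s$ and $D_0=H=0$ on which, for every resolution of ties,*

$$Z^{SBA}-Z^*\ge\frac{f_2Ns}{2}-2F\Delta .$$

**Proof.** Neither instance has pre-committed tasks.

(a) Take $L=6$, with $K$ long tasks of duration 3 and $3K/2$ short tasks of duration 2. Pairs of long tasks and triples of short tasks fill every day exactly, so the optimal overtime is zero.

As long as at most $K$ short tasks have been announced, including those of the current cluster, give each task to a contractor that has no task of the same duration. All loads stay at most 5, so these choices have the least added cost. Consequently, at the end of the auction, the number $a$ of contractors with at least one short task is at least $K-n_{max}$.

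Let $b$ be the number of contractors with at least three short tasks. Then $a+2b\le3K/2$, and so

$$a-b\ge\frac{3a}{2}-\frac{3K}{4}\ge\frac34(K-2n_{max}).$$

These $a-b$ contractors have one or two short tasks. Their loads are not divisible by 3, and hence differ from 6 by at least 1. The loads sum to $6K$, so the total overtime is half the sum of their absolute differences from 6. It is thus at least $\frac38(K-2n_{max})$. The claim follows because $s_{max}=3$.

(b) Place $N$ tasks of duration $s$ at the first depot, and place the second depot at travel time $\Delta$ from it. Let $L=Ns/2+2\Delta$.

Consider a cluster of $n$ tasks, announced while contractor 2 has no task. Giving the whole cluster to contractor 1 adds at most $(f_1+f_2)ns$. Any allocation that uses contractor 2 adds at least $f_1ns+2(\gamma+f_1)\Delta$, which is strictly more. Contractor 1 therefore wins every task, and

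$$Z^{SBA}\ge f_1Ns+f_2(Ns/2-2\Delta).$$

An equal division has no overtime and costs $f_1Ns+2(\gamma+f_1)\Delta$. Subtracting gives the claim. ■

In part (b), $\Delta$ can be any positive number, provided that $\gamma+f_1>0$ and $s$ is small enough. On these instances the gap of the SBPCA grows linearly with $N$, while the bounds (6) and (9) remain constant.

### 4.2 Auctions with a fixed menu

A planner can place a company task next to a pre-committed task at no travel cost. A small menu cannot anticipate all such opportunities.

**Proposition 4.** *Consider an auction in which each contractor receives one bundle from a menu $\mathcal M$ that is fixed independently of the pre-committed tasks. For all $N$, $K$, $s_{max}$ and $\Delta>0$, there is an instance with $H=H^*=(N-1)\Delta$ and $D_0\le(N+K)\Delta$ on which every outcome satisfies*

$$Z-Z^*\ge(\gamma+f_1)\,\Delta\left(N-\frac NK-K\sqrt{\frac{N\ln|\mathcal M|}{2}}\right).$$

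**Proof.** Let the $N$ task locations and the $K$ depots be at travel time $\Delta$ from one another. At each task location, give one pre-committed task to a contractor chosen uniformly and independently. Let all service times equal $s_{max}$, and take $L$ so large that overtime never occurs. Let $Q_k$ be the set of company tasks at whose locations contractor $k$ is pre-committed. Then $D_0\le\sum_k(|Q_k|+1)\Delta=(N+K)\Delta$.

The allocation $(Q_1,\dots,Q_K)$ adds no travel and is optimal. Any allocation $(S_1,\dots,S_K)$ adds travel of at least

$$\Delta\sum_k|S_k\setminus Q_k|=\Delta\Big(N-\sum_k|S_k\cap Q_k|\Big). \tag{10}$$

Let $X_k=\max_{S\in\mathcal M}\big(|S\cap Q_k|-|S|/K\big)$. Hoeffding's lemma states that a random variable $B\in[0,1]$ satisfies $\mathbb E\,e^{\lambda(B-\mathbb EB)}\le e^{\lambda^2/8}$. Together with independence and Jensen's inequality, it gives

$$e^{\lambda\,\mathbb EX_k}\le\mathbb E\,e^{\lambda X_k}\le|\mathcal M|\,e^{\lambda^2N/8}\quad\text{for all }\lambda>0.$$

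Optimizing over $\lambda$ yields $\mathbb EX_k\le\sqrt{N\ln|\mathcal M|/2}$. Fix an outcome in which $\sum_kX_k$ is at most its expectation. For every allocation from the menu,

$$\sum_k|S_k\cap Q_k|\le\frac NK+K\sqrt{\frac{N\ln|\mathcal M|}{2}}.$$

Substitute this into (10) and multiply by the cost $\gamma+f_1$ of a unit of travel. ■

For fixed $K$ and $\ln|\mathcal M|=o(N)$, this gap is at least $(1-1/K-o(1))(\gamma+f_1)$ times each of $D_0$ and $H$. Thus, when $\gamma+f_1>0$, the term in $H$ cannot be deleted from (6), and the term in $D_0$ cannot be deleted from (9).

## 5. Conclusions and future research

The loss of about half a task per contractor in (1) is not forced by decentralization, by incentives, or by polynomial winner determination. Without travel and with uncapped overtime, a deterministic strategy-proof auction reduces the average loss to any fixed fraction of the longest task. With metric travel and proportional travel costs, the same auction satisfies the bounds (6) and (9).

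The one-track auction needs only a quadratic number of bids. The approximation scheme is of theoretical interest, since its menu has $N^{O(\varepsilon^{-5})}$ bundles, and we do not claim that this exponent is the best possible. It remains open whether an arbitrarily small coefficient of $Ks_{max}$ can be combined with a travel term that does not depend on $N$. Binding caps on the working day and time windows are also left for future research.
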